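\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Pricing Pandora's Boxes with Inaccurate Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Pandora's box problem when the searcher knows the value distributions but the principal who sets the terms of the search does not. Values are independent and lie in $[0,1]$, opening costs are known, and the searcher best-responds, breaking ties in the principal's favor. The principal uses one of three box-specific instruments: inspection fees, purchase prices, or contracts that split the value of the kept box. For each instrument and $n\ge 3$ boxes, we show that priors with Kolmogorov error $\epsilon$ cause a minimax loss of $\Theta(\min\{1,\sqrt{n\epsilon}\})$, and that $\widetilde\Theta(n/\ell^3)$ samples per box are necessary and sufficient for a small additive loss $\ell$. For a searcher acting on her own behalf, the known bounds are $O(n\epsilon)$ and $\widetilde\Theta(n/\ell^2)$. Our sample upper bound comes from a discount that depends on the rank of a payment as well as on its size.
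\end{abstract}

\section{Introduction}

In the Pandora's box problem, a searcher faces $n$ closed boxes. Paying $c_i\ge0$ opens box $i$ and reveals a value $X_i$, drawn independently from a distribution $D_i$. The searcher opens boxes one at a time, stops when she likes, and keeps at most one of them. If she opens the set $O$ and keeps box $a$, her utility is
\[
X_a-\sum_{i\in O}c_i ,
\]
where $a=0$ and $X_0=0$ stand for keeping nothing.

The solution assigns to each box a \emph{reservation price} $\sigma_i$ with $\E[X_i-\sigma_i]_+=c_i$, where $[z]_+=\max\{z,0\}$. It is due to Weitzman~\cite{W79}. We use it in the form given by Kleinberg, Waggoner, and Weyl~\cite{KWW16}.

\begin{lemma}[\cite{W79,KWW16}]\label{lm:weitzman}
Let the values be independent and bounded, and define the capped values $\kappa_i=\min\{X_i,\sigma_i\}$ and $\kappa_0=0$. Every policy has expected utility at most $\E\kappa_a$, and the optimum is $\E\max_{0\le i\le n}\kappa_i$. A policy is optimal if and only if, almost surely, it keeps every opened box with $X_i>\sigma_i$ and its choice $a$ maximizes $\kappa_a$.

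One optimal policy is Weitzman's rule. List the boxes with $\sigma_i\ge0$ in any nonincreasing order of $\sigma_i$, open box $i$ exactly when $X_j\le\sigma_i$ for all earlier $j$, and keep the best value found if it is positive.
\end{lemma}

Following work of D\"utting and Kesselheim~\cite{DK19} on prophet inequalities, Banihashem et al.~\cite{B25} asked how this rule performs with inaccurate priors. They showed that an error of $\epsilon$ in the Kolmogorov distance costs the searcher $O(n\epsilon)$. When the priors are estimated from data, $\widetilde\Theta(n/\ell^2)$ samples per box are needed for an additive loss of $\ell$~\cite{GHTZ21,FL20}.

In these results, the party with the wrong prior controls the search. Often that party can only set its terms, and a better informed searcher responds. Three such models have been studied with known priors. A seller of information charges a \emph{fee} for each inspection, as in Chawla, Christou, Dang, and Huang~\cite{CCDH26}. A seller of goods posts \emph{prices} to a consumer who must inspect before buying; this is a single-seller version of ordered consumer search~\cite{A17,CDK18}. An employer offers a \emph{contract} to an agent who bears the opening costs, as in Hoefer, Schecker, and Schewior~\cite{HSS25} (see also~\cite{EFS24}); we take the case where the agent cares only about her pay and her costs. We call the party who sets the terms the \emph{principal}. A small error can now change the order of search, which hardly affects the searcher but may matter a great deal to the principal.

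In this paper we determine what inaccurate priors cost the principal. We assume independent values in $[0,1]$, known costs, and ties broken in the principal's favor. For $n\ge3$, the worst-case answer is the same in all three models.
\begin{itemize}
\item With Kolmogorov error $\epsilon$, the minimax loss is $\Theta(\min\{1,\sqrt{n\epsilon}\})$.
\item If the square roots of the tail probabilities have error $\rho$, which is the kind of error that sampling produces, the minimax loss is $\Theta(\min\{1,(n\rho^2)^{1/3}\})$.
\item A small expected loss $\ell$ requires $\Omega(n/\ell^3)$ samples per box, and $O(n\ell^{-3}\log(n/\ell))$ samples suffice.
\end{itemize}
We are not aware of earlier bounds of these kinds for the three models. The closest result is by Teng and Wang~\cite{TW25}, who show that posted prices need $\widetilde\Theta(n/\ell^2)$ samples when inspection is free. Costly search therefore changes the exponent. Work on learning contracts from samples of agent types~\cite{DFPS25} concerns a different source of uncertainty, since each sample there reveals an agent's entire decision problem.

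The main contribution is the cube-root upper bound. The usual way to repair incentives is to scale all payments by $1-\gamma$. This idea is attributed to Nisan~\cite{BBHM05}; see~\cite{HN25} for a recent treatment and~\cite{DRT21} for contracts. Against errors of size $\eta$ it loses $\gamma+\eta/\gamma$, because the searcher may swap two boxes whose payments differ by $\eta/\gamma$. Combined with~\cite{B25}, it gives our Kolmogorov upper bound. With $N$ samples, where $\eta$ is about $\sqrt{n/N}$, it gives only $(n/N)^{1/4}$. We add a second discount, proportional to the quantile of a payment among the payments of the searcher's two favorite options. By independence, harmful swaps then become rare as well as small, and the loss falls to $\gamma+(\eta/\gamma)^2$. A discount that grows with the position of an option in a menu was used for a different problem in~\cite{BPS26}. We also borrow the use of a dominated prior from Guo, Huang, and Zhang~\cite{GHZ19}.

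Our results concern a principal who posts one set of terms using one instrument. We do not treat combinations of instruments, or menus from which the searcher selects her terms.

\section{Preliminaries and notation}

All value distributions are supported on $[0,1]$ and may have atoms. We write $\bD=(D_1,\dots,D_n)$ for the true prior and $\bD'$ for the principal's estimate. For $X\sim D$, let
\[
S_D(t)=\Pr[X>t],\qquad R_D(t)=\E[X-t]_+=\int_t^\infty S_D,\qquad \sigma(D,c)=\min\{t: R_D(t)\le c\}.
\]
The function $R_D$ is continuous, and strictly decreasing wherever it is positive. For $c\ge 0$ we have $R_D(\sigma(D,c))=c$ and $-c\le\sigma(D,c)\le1-c$. We write $\sigma_i=\sigma(D_i,c_i)$, and $W(\bD)$ for the optimum in Lemma~\ref{lm:weitzman}. The Kolmogorov distance and the \emph{root Kolmogorov distance} are
\[
d_K(D,D')=\sup_t|S_D(t)-S_{D'}(t)|,\qquad d_R(D,D')=\sup_t\Bigl|\sqrt{S_D(t)}-\sqrt{S_{D'}(t)}\Bigr| .
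\]

A \emph{tariff} $T$ consists of a number $f_i$ and a measurable function $y_i$ for each box. The searcher pays the principal $f_i$ if she opens box $i$, on top of the cost $c_i$. She pays him $y_i(X_i)$ if she keeps it. We consider three classes of tariffs.
\begin{itemize}
\item \emph{Fees}: $f_i\ge0$ and $y_i=0$. The baseline model of~\cite{CCDH26} has all $c_i=0$.
\item \emph{Prices}: $f_i=0$, and $y_i$ is a constant $p_i\ge0$.
\item \emph{Contracts}: $f_i=0$ and $0\le y_i(x)\le x$. Equivalently, the principal takes the kept value $x$ and pays the wage $x-y_i(x)$.
\end{itemize}
The searcher knows $\bD$ and faces a Pandora's box problem with values $Z_i=X_i-y_i(X_i)$ and costs $c_i+f_i$. Lemma~\ref{lm:weitzman} applies to this problem even though she observes $X_i$, because its proof uses only that the decision to open a box is independent of the box's contents. We call her reservation prices \emph{indices}, and write $U(T,\bD)$ for her optimal utility.

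Let $\Rev(T,\bD)$ be the supremum of the expected payment over her optimal policies, and let $\OPT(\bD)$ be the supremum of $\Rev(T,\bD)$ over the class. The \emph{loss} of $T$ is $\OPT(\bD)-\Rev(T,\bD)$. Since $U\ge0$, we have $0\le\Rev(T,\bD)\le W(\bD)\le1$. For contracts, $\OPT(\bD)=W(\bD)$, as in~\cite{HSS25}. Indeed, under
\begin{equation}\label{eq:firstbest}
y_i(x)=\min\{x,[\sigma_i]_+\},
\end{equation}
the searcher's optimal utility is zero, and Weitzman's rule for the original boxes gives her zero.

We describe the searcher's choice by a \emph{race} among entrants $0,\dots,n$. Entrant $i$ has a score $K_i$ and a reward $V_i\in[0,1]$. These pairs are independent, and $K_0=V_0=0$. Entrants are ranked by the lexicographic order of $(K_i,V_i,i)$, and the \emph{winner} $w$ is the highest. The \emph{value} of the race is $\E V_w$. Its \emph{top-two measure} assigns to $A\subseteq[0,1]$ the expected number of entrants, among the two highest, with $V_i\in A$. It has total mass $2$. A race is \emph{monotone} if $K_i$ and $V_i$ are fixed nondecreasing functions of $X_i$. Such a race can be run under any prior $\bD$, and we denote its value by $\val(\bD)$.

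\section{Main results}

Fix any one of the three classes. All constants hidden in the asymptotic notation are absolute.

\begin{theorem}\label{thm:upper}
Given the costs, $\bD'$, and the error bound, the principal can choose a tariff with loss
\begin{enumerate}
\item[(a)] $O(\sqrt{n\epsilon})$ for every $\bD$ with $d_K(D_i,D_i')\le\epsilon$ for all $i$;
\item[(b)] $O((n\rho^2)^{1/3})$ for every $\bD$ with $d_R(D_i,D_i')\le\rho$ for all $i$.
\end{enumerate}
Here $\epsilon,\rho>0$, and the two parts use different tariffs.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge3$. Every rule for choosing a tariff, possibly randomized, has worst-case expected loss
\begin{enumerate}
\item[(a)] $\Omega(\min\{1,\sqrt{n\epsilon}\})$ in the setting of Theorem~\ref{thm:upper}(a);
\item[(b)] $\Omega(\min\{1,(n\rho^2)^{1/3}\})$ in the setting of Theorem~\ref{thm:upper}(b);
\item[(c)] $\Omega(\min\{1,(n/N)^{1/3}\})$ if it is given the costs and $N$ independent samples of each box.
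\end{enumerate}
For fees, these bounds hold even when all $c_i=0$.
\end{theorem}

Together, the theorems determine the sample complexity up to one logarithmic factor.

\begin{corollary}\label{cor:samples}
From $N$ independent samples of each box, the principal can choose a tariff whose loss, with probability at least $1-\delta$, is
\[
O\Bigl(\bigl(n\log(2nN/\delta)/N\bigr)^{1/3}\Bigr).
\]
For $\ell$ below an absolute constant, $O(n\ell^{-3}\log(n/\ell))$ samples per box suffice for expected loss $\ell$, and $\Omega(n\ell^{-3})$ are necessary when $n\ge3$.
\end{corollary}

\begin{proof}
Let $D_i'$ be the empirical distribution of box $i$, and set $\Gamma=\log(2nN/\delta)/N$. A uniform Bernstein inequality of~\cite{GHTZ21}, restated in \cite[Lemma 2.3]{TW25}, shows that with probability at least $1-\delta$,
\[
|S_{D_i}(t)-S_{D'_i}(t)|\le\sqrt{2\Gamma S_{D_i}(t)}+\Gamma\qquad\text{for all $i$ and $t$.}
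\]
Suppose the two square roots differ by $z>0$. Their sum is at least $\max\{z,\sqrt{S_{D_i}(t)}\}$, so dividing by it gives $z\le\sqrt{2\Gamma}+\Gamma/z$. Hence $z\le2\sqrt\Gamma$, and Theorem~\ref{thm:upper}(b) applies with $\rho=2\sqrt\Gamma$. For the expected loss take $\delta=\ell/2$. Necessity follows from Theorem~\ref{thm:lower}(c).
\end{proof}

We begin with the Kolmogorov bound, for which a proportional discount is enough.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Call a tariff \emph{regular} if every $y_i$ is nondecreasing and $1$-Lipschitz. Fees, prices, and the contract~\eqref{eq:firstbest} are regular, so regular tariffs approach $\OPT$ under every prior. For a regular $T$,
\begin{equation}\label{eq:utility}
|U(T,\bD)-U(T,\bD')|\le n\epsilon .
\end{equation}
This is essentially the bound of~\cite{B25}, and we include a short proof. The searcher's capped value $K_i$ satisfies $\E[K_i-t]_+=[\E[Z_i-t]_+-c_i-f_i]_+$ for every $t$. Since $[Z_i-t]_+$ is a nondecreasing $1$-Lipschitz function of $X_i$, this quantity changes by at most $\epsilon$ when $D_i$ is replaced by $D_i'$. Condition on $t=\max_{j\ne i}K_j$ and use $\max_jK_j=t+[K_i-t]_+$. Replacing the boxes one at a time gives~\eqref{eq:utility}.

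Let $T^\beta$ be $T$ with all payments scaled by $1-\beta$. It is regular and lies in the same class. Take an optimal policy for $T^\beta$ under $\bD$, and let $P$ be its expected payment before scaling. Then
\[
U(T^\beta,\bD)\le U(T,\bD)+\beta P,\qquad U(T^\beta,\bD')\ge U(T,\bD')+\beta\,\Rev(T,\bD').
\]
By~\eqref{eq:utility}, $P\ge\Rev(T,\bD')-2n\epsilon/\beta$. Take $\beta=\sqrt{2n\epsilon}$, which we may assume is at most $1$. We obtain
\[
\Rev(T^\beta,\bD)\ge(1-\beta)P\ge\Rev(T,\bD')-2\beta .
\]
Exchanging the two priors gives $\OPT(\bD')\ge\OPT(\bD)-2\beta$. So if $T$ is regular and within $\beta$ of optimal for $\bD'$, then $T^\beta$ has loss at most $5\beta$.
\end{proof}

We turn to Theorem~\ref{thm:upper}(b). Set
\[
r=2\rho,\qquad \gamma=(nr^2)^{1/3}.
\]
We may assume $\gamma\le1/2$. The principal computes a pessimistic prior $\bD^-$, defined by
\[
S_{D_i^-}(t)=\Bigl[\sqrt{S_{D_i'}(t)}-\rho\Bigr]_+^2\qquad\text{for }t\ge0 .
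\]
Write $S_i,R_i$ for the functions of $D_i$, write $S_i^-,R_i^-$ for those of $D_i^-$, and let $\sigma_i^-=\sigma(D_i^-,c_i)$. Then
\begin{equation}\label{eq:root}
0\le\sqrt{S_i}-\sqrt{S_i^-}\le r .
\end{equation}
An \emph{upper set} is a possibly empty interval of the form $(t,1]$ or $[t,1]$. For every upper set $A$, inequality~\eqref{eq:root} and its left limits give
\begin{equation}\label{eq:mult}
0\le D_i(A)-D_i^-(A)\le2r\sqrt{D_i^-(A)}+r^2\le\gamma\bigl(D_i^-(A)+1/n\bigr).
\end{equation}
The last step uses $2r\sqrt z\le\gamma z+r^2/\gamma$ and $r^2=\gamma^3/n$.

The reservation price of a box that rarely succeeds can be far from its estimate. The next lemma shows that the capped value is nevertheless accurate in mean square.

\begin{lemma}\label{lm:index}
Fix $i$ and any cost $c\ge0$. Let $g=\sigma(D_i,c)$ and $g^-=\sigma(D_i^-,c)$. Then $g^-\le g$ and
\[
\E_{X\sim D_i}\bigl(\min\{X,g\}-\min\{X,g^-\}\bigr)^2\le20r^2 .
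\]
\end{lemma}

\begin{proof}
Since $R_i^-\le R_i$, we have $\eta:=g-g^-\ge0$, and $\eta\le1$ because both numbers lie in $[-c,1-c]$. The difference of the capped values lies in $[0,\eta]$ and has mean $b=\int_{g^-}^gS_i$. It therefore suffices to bound $\eta b$. From $R_i^-(g^-)=c=R_i(g)$ and~\eqref{eq:root},
\[
\int_{g^-}^gS_i^-=R_i(g)-R_i^-(g)=\int_g^\infty(S_i-S_i^-)\le2r\sqrt{S_i(g)},
\]
where we used that the last integrand vanishes outside $[0,1]$. Also $S_i\le2S_i^-+2r^2$ and $\eta S_i(g)\le b$. Hence
\[
\eta b\le4r\eta\sqrt{S_i(g)}+2r^2\eta^2\le4r\sqrt{\eta b}+2r^2 ,
\]
which gives $\eta b\le(2+\sqrt6)^2r^2\le20r^2$.
\end{proof}

Next we show that a race is stable as long as its score functions are held fixed. A similar statement for posted prices appears in~\cite{TW25}. Our proof is a continuous version of the one-box-at-a-time argument of~\cite{B25}.

\begin{lemma}\label{lm:stable}
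For a monotone race, $|\val(\bD)-\val(\bD^-)|\le2\gamma$. Its top-two measures under $\bD$ and $\bD^-$ differ by at most $6\gamma$ on every interval.
\end{lemma}

\begin{proof}
Fix $k\in\{1,2\}$ and an upper set $A$. Let $G(x)$ count the entrants among the $k$ highest whose reward lies in $A$. Let $P^t$ be the product of the distributions $P_i^t=(1-t)D_i^-+tD_i$. Then
\[
\frac{d}{dt}\E_{P^t}G=\sum_{i=1}^n\E_{X_{-i}\sim P^t_{-i}}\int G(x_i,X_{-i})\,d(D_i-D_i^-)(x_i).
\]
Fix $X_{-i}$. The values $x_i$ that put $i$ among the $k$ highest form an upper set $B$. Those that also have $V_i\in A$ form an upper set $B'\subseteq B$. As a function of $x_i$, $G$ is a constant plus $\one_{B'}-b\one_B$, where $b\in\{0,1\}$ records whether the entrant displaced by $i$ has its reward in $A$. By~\eqref{eq:mult}, the inner integral is a difference of two numbers in $[0,\gamma(P_i^t(B)+1/n)]$.

The expectations of $P_i^t(B)$ sum over $i$ to at most $k$. So the derivative is at most $(k+1)\gamma$ in absolute value, and $|\E_{\bD}G-\E_{\bD^-}G|\le(k+1)\gamma$. For the first claim, take $k=1$ and $A=(v,1]$, and integrate over $v$. For the second, take $k=2$ and write an interval as the difference of two upper sets.
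\end{proof}

We now define the discount. Given a measure $\nu$ of mass $2$ on $[0,1]$, let
\[
d_\nu(v)=\gamma\bigl(v+\nu([0,v])+\nu([0,v))\bigr)\cdot\one[v>5\gamma].
\]
This function is nondecreasing and at most $5\gamma$, and $d_\nu(v)<v$ whenever $v>0$. Moreover,
\begin{equation}\label{eq:gap}
d_\nu(v)-d_\nu(u)\ge\gamma\bigl(v-u+\nu([u,v])\bigr)\qquad\text{if }u<v\text{ and }v>5\gamma .
\end{equation}
The following lemma is the key step. After this discount, the damage done by errors in the scores is quadratic in those errors.

\begin{lemma}\label{lm:rank}
Let $(K,V)$ be a race with winner $w$. Let $\Delta_0=0,\Delta_1,\dots,\Delta_n$ be such that the triples $(K_i,V_i,\Delta_i)$ are independent, and set $K_i'=K_i+d_\nu(V_i)+\Delta_i$. Let $e\ge0$, and assume one of the following.
\begin{enumerate}
\item[(a)] All $\Delta_i\ge0$, the entrant $w'$ is any maximizer of $K'$, and the top-two measure of $(K,V)$ is at most $\nu(I)+e$ on every interval $I$.
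\item[(b)] All $\Delta_i\le0$, the entrant $w'$ is the winner of $(K',V)$, and the top-two measure of $(K',V)$ is at most $\nu(I)+e$ on every interval $I$.
\end{enumerate}
Then
\[
\E V_{w'}\ge\E V_w-5\gamma-e-\frac{2}{\gamma^2}\sum_i\E\Delta_i^2 .
\]
\end{lemma}

\begin{proof}
Let $L=V_w-V_{w'}$ and $h_i=|\Delta_i|/\gamma$. Let $F$ be the event $L>5\gamma+e$. It suffices to show that $\E[L\one_F]\le2\sum_i\E h_i^2$. On $F$ we have $w\ne w'$ and $V_w>5\gamma$. Since $K_w\ge K_{w'}$ and $K'_{w'}\ge K'_w$, inequality~\eqref{eq:gap} gives
\begin{equation}\label{eq:swap}
\Delta_{w'}-\Delta_w\ge\gamma\bigl(L+\nu([V_{w'},V_w])\bigr).
\end{equation}

In case (a), define $I_j=\{v\ge V_j:\nu([V_j,v])\le h_j\}$. This interval depends only on the triple of $j$, and $\nu(I_j)\le h_j$. Let $w_{-j}$ be the winner of $(K,V)$ with entrant $j$ removed. If $F$ occurs and $w'=j$, then $w=w_{-j}$, and~\eqref{eq:swap} shows that $e<L\le h_j$ and $V_{w_{-j}}\in I_j$. Thus
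\[
L\one_F\le\sum_jh_j\,\one[h_j>e]\,\one[V_{w_{-j}}\in I_j].
\]
The reward $V_{w_{-j}}$ is independent of the triple of $j$, and $w_{-j}$ is always among the two highest entrants of the full race. Conditioned on the triple of $j$, the last indicator therefore has mean at most $\nu(I_j)+e\le h_j+e$. This is at most $2h_j$ when $h_j>e$, which proves the claim.

In case (b), define $I_j=\{v\le V_j:\nu([v,V_j])\le h_j\}$, and let $w_{-j}$ be the winner of $(K',V)$ with $j$ removed. If $F$ occurs and $w=j$, then $w'=w_{-j}$, and~\eqref{eq:swap} again gives $e<L\le h_j$ and $V_{w_{-j}}\in I_j$. The rest of the argument is the same.
\end{proof}

The two preceding lemmas combine as follows.

\begin{lemma}\label{lm:transfer}
Take a monotone race, let $\nu$ be its top-two measure under $\bD^-$, and write $d=d_\nu$. Let $\Delta_0=0$, and let $\Delta_i\ge0$ be functions of $X_i$ with $\E_{D_i}\Delta_i^2\le20r^2$. Any maximizer $w'$ of $K_i+d(V_i)+\Delta_i$ satisfies
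\[
\E_{\bD}V_{w'}\ge\val(\bD)-51\gamma\ge\val(\bD^-)-53\gamma .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:stable}, Lemma~\ref{lm:rank}(a) applies under $\bD$ with $e=6\gamma$, and $\sum_i\E\Delta_i^2\le20\gamma^3$. The second inequality is again Lemma~\ref{lm:stable}.
\end{proof}

We apply this to each class. Every race in the next lemma is built from $\bD^-$ alone, so the principal can compute its discount $d$.

\begin{lemma}\label{lm:build}
Knowing only $\bD^-$, $\gamma$, and the costs, the principal can
\begin{enumerate}
\item[(a)] construct a contract $T'$ with $\Rev(T',\bD)\ge W(\bD)-61\gamma$;
\item[(b)] convert any prices $p$ into prices $p'$ with $\Rev(p',\bD)\ge\Rev(p,\bD^-)-58\gamma$;
\item[(c)] convert any fees $f$ into fees $f'$ with $\Rev(f',\bD)\ge\Rev(f,\bD^-)-60\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Contracts.} Let $\theta_i=[\sigma_i^-]_+$, and take the race $K_i=0$, $V_i=\min\{X_i,\theta_i\}$. Its winner has the largest reward. Offer $y_i(X_i)=V_i-d(V_i)$, which lies in $[0,X_i]$. The searcher's net value is $Z_i=[X_i-\theta_i]_++d(V_i)$. Set
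\[
\Delta_i=\min\{X_i,[\sigma_i]_+\}-V_i .
\]
Then $0\le\Delta_i\le\min\{X_i,\sigma_i\}-\min\{X_i,\sigma_i^-\}$, so $\E\Delta_i^2\le20r^2$ by Lemma~\ref{lm:index}.

If $\sigma_i\ge0$, then $g_i=d(\theta_i)+\sigma_i-\theta_i$ satisfies $[Z_i-g_i]_+=[X_i-\sigma_i]_+$. So $g_i$ is an index for box $i$, and the searcher's capped value is $d(V_i)+\Delta_i$. If $\sigma_i<0$, then $V_i=\Delta_i=0$ and $Z_i=X_i$, and the box is never kept. Hence her choice $a$ maximizes $d(V_i)+\Delta_i$ over all entrants. By Lemma~\ref{lm:transfer}, the revenue is at least $\E V_a-5\gamma\ge\val(\bD)-56\gamma$. Finally,
\[
W(\bD)=\E\max_i(V_i+\Delta_i)\le\val(\bD)+\Bigl(\sum_i\E\Delta_i^2\Bigr)^{1/2}\le\val(\bD)+5\gamma .
\]

\emph{Prices.} Take the race $K_i=\min\{X_i,\sigma_i^-\}-p_i$, $V_i=\min\{p_i,1\}$. Under $\bD^-$ the searcher keeps a maximizer of $K$, and never a box priced above $1$. So $\Rev(p,\bD^-)\le\val(\bD^-)$. Post $p_i'=p_i-d(V_i)\ge0$. Under $\bD$ her capped values are $K_i+d(V_i)+\Delta_i$, where $\Delta_i=\min\{X_i,\sigma_i\}-\min\{X_i,\sigma_i^-\}$. She pays at least $V_a-5\gamma$, so Lemmas~\ref{lm:index} and~\ref{lm:transfer} give the claim.

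\emph{Fees.} Let $g_i=\sigma(D_i^-,c_i+f_i)$ and $s_i=S_i^-(g_i)$. If $f_i>0$ then $s_i>0$. Set $v_i=f_i/s_i$ if $f_i>0$ and $g_i\ge0$, and $v_i=0$ otherwise. We have $v_i\le1$, because $f_i\le R_i^-(g_i)\le s_i$ when $g_i\ge0$. Take the race
\begin{equation}\label{eq:feerace}
K_i=\min\{X_i,g_i\},\qquad V_i=v_i\,\one[X_i>g_i].
\end{equation}
By Lemma~\ref{lm:weitzman}, every optimal policy under $\bD^-$ has $\Pr[a=i,\,X_i>g_i]=s_i\Pr[i\text{ is opened}]$. In particular, it never opens a box with $f_i>0$ and $g_i<0$. Its expected payment is thus $\E V_a$, where $a$ maximizes $K$. Hence $\Rev(f,\bD^-)\le\val(\bD^-)$.

Charge $f_i'=R_i^-(g_i+d(v_i))-c_i$. If $d(v_i)=0$, the fee is unchanged. Otherwise $f_i'\ge s_i(v_i-d(v_i))>0$. In both cases $\sigma(D_i^-,c_i+f_i')=g_i+d(v_i)$. Let $g_i'=\sigma(D_i,c_i+f_i')$ be the true index, and set
\[
\Delta_i=\min\{X_i,g_i'\}-\min\{X_i,g_i+d(v_i)\},\qquad K_i'=K_i+d(V_i)+\Delta_i .
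\]
Lemma~\ref{lm:index} gives $\Delta_i\ge0$ and $\E\Delta_i^2\le20r^2$. The score $K_i'$ equals $X_i$ if $X_i\le g_i$, and equals $\max\{g_i+d(v_i),\min\{X_i,g_i'\}\}$ otherwise. Therefore
\begin{equation}\label{eq:sandwich}
\min\{X_i,g_i'\}\le K_i'\le g_i' .
\end{equation}

Let $w'$ be the maximizer of $K'$ with the smallest label. Let the searcher use Weitzman's rule, listing boxes of equal index by increasing label. We claim that she opens box $i$ whenever $w'=i\ge1$. First, $g_i'\ge K_i'>0$. Next, consider an earlier box $j$. If $g_j'>g_i'$, then $K_j'\le K'_i\le g_i'<g_j'$. If $g_j'=g_i'$ and $j<i$, then $K_j'<K_i'\le g_j'$. In both cases~\eqref{eq:sandwich} forces $X_j\le g_i'$, which proves the claim.

For $v_i>0$, let $q_i=\Pr_{\bD}[w'=i\mid X_i>g_i]$. Opening box $i$ is independent of $X_i$, so it has probability at least $q_i$. By~\eqref{eq:mult},
\[
f_i'\ge s_iv_i-5\gamma s_i\ge v_iS_i(g_i)-6\gamma S_i(g_i)-\gamma/n .
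\]
Summing over the boxes with $v_i>0$, we have $\sum_iS_i(g_i)q_i\le1$ and $\sum_iv_iS_i(g_i)q_i=\E_{\bD}V_{w'}$. So the revenue is at least $\E_{\bD}V_{w'}-7\gamma$, and Lemma~\ref{lm:transfer} finishes the proof.
\end{proof}

It remains to check that pessimism does not lower the benchmark by much.

\begin{lemma}\label{lm:benchmark}
For fees and for prices, $\OPT(\bD^-)\ge\OPT(\bD)-72\gamma$.
\end{lemma}

\begin{proof}
\emph{Fees.} Given fees $f$, build the race~\eqref{eq:feerace} from $\bD$ in place of $\bD^-$, and let $w$ be its winner. As before, $\Rev(f,\bD)\le\val(\bD)$. Under $\bD^-$, charge $f_i^-=[R_i^-(g_i)-c_i]_+$. The resulting index $g_i^-$ is at most $g_i$, with equality if $f_i^->0$. Let the searcher use Weitzman's rule in decreasing lexicographic order of $(g_i^-,v_i,i)$.

Suppose that $v_i>0$, $f_i^->0$, $X_i>g_i$, and $w=i$. Every earlier box $j$ has $(g_j,v_j,j)>(g_i,v_i,i)$. Since $j$ lost the race, $X_j\le g_j$, and so $X_j=K_j\le g_i$. Thus box $i$ is opened.

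For $v_i>0$, let $s_i=S_i^-(g_i)$ and $q_i=\Pr_{\bD^-}[w=i\mid X_i>g_i]$, with $q_i=0$ if $s_i=0$. We have shown that box $i$ earns at least $f_i^-q_i$. By~\eqref{eq:mult},
\[
f_i^-\ge f_i-\int_{g_i}^1(S_i-S_i^-)\ge v_is_i-\gamma(s_i+1/n).
\]
Summing and using Lemma~\ref{lm:stable}, $\Rev(f^-,\bD^-)\ge\val(\bD^-)-2\gamma\ge\Rev(f,\bD)-4\gamma$.

\emph{Prices.} Given prices $p$, take the race $K_i=\min\{X_i,\sigma_i\}-p_i$, $V_i=\min\{p_i,1\}$ under $\bD$. Its value is at least $\Rev(p,\bD)$. Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $[0,r]$, and set
\[
\Delta_i=\min\{X_i,\sigma_i^-\}-\min\{X_i,\sigma_i\}-\zeta_i\le0 .
\]
By Lemma~\ref{lm:index}, $\sum_i\E\Delta_i^2\le n(\sqrt{20}+1)^2r^2\le30\gamma^3$.

The measures $\nu$ of mass $2$ on the finite set $\{V_0,\dots,V_n\}$ form a simplex. Map $\nu$ to the top-two measure of the race with scores $K_i'=K_i+d_\nu(V_i)+\Delta_i$ and rewards $V_i$. The scores are continuous in $\nu$, and the noise $\zeta$ makes ties a null event. So the map is continuous, and it has a fixed point $\nu$ by Brouwer's theorem. For this $\nu$, Lemma~\ref{lm:rank}(b) applies with $e=0$. It shows that $(K',V)$ has value at least $\Rev(p,\bD)-65\gamma$.

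For almost every fixed $\zeta$, ties in $K'$ also have probability zero under $\bD^-$. Fix such a $\zeta$ for which the value under $\bD$ is at least its average. The race is now monotone, so by Lemma~\ref{lm:stable} its value under $\bD^-$ is at least $\Rev(p,\bD)-67\gamma$. Its scores are exactly the searcher's capped values under $\bD^-$ at the prices $p_i-d_\nu(V_i)+\zeta_i$. She therefore chooses the winner and pays at least its reward minus $5\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
For contracts, use Lemma~\ref{lm:build}(a). For fees or prices, take a tariff within $\gamma$ of optimal for $\bD^-$ and convert it by Lemma~\ref{lm:build}. By Lemma~\ref{lm:benchmark}, the loss is at most $133\gamma=O((n\rho^2)^{1/3})$.
\end{proof}

The proof uses the known-prior optimizer only once, as a black box. An $\alpha$-approximation for $\bD^-$, such as the approximation scheme of~\cite{CCDH26} for fees with zero costs, yields revenue $\alpha\,\OPT(\bD)-O(\gamma)$. For finitely supported priors, the remaining steps take polynomially many arithmetic operations and square roots. Indeed, to find the top-two measure it is enough to compute, for each entrant and each of its values, the probability that at most one other entrant ranks higher.

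We now prove the lower bounds. One family of instances serves all three classes. It has one good box and many boxes that rarely succeed. The principal wants the rare boxes to be searched, but only if the good box is empty.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=n-1\ge2$, $\lambda\in(0,1/4]$, $s=\lambda/m$, and $s^\pm=s(1\pm\lambda)$. Choose independent uniform signs $z_1,\dots,z_m$. Box $i\le m$ has value $1/2$ with probability $s^{z_i}$ and value $0$ otherwise. Its cost is $c=0$ for fees, and $c=s/4$ for prices and contracts. Box $n$ has cost $0$ and is uniform on $\{0,1\}$. Thus $\sigma_n=1$, and $\sigma_i=1/2-c/s^{z_i}\in[1/6,1/2]$ for $i\le m$.

In each class $\OPT(\bD)=W(\bD)$. To see this, use the fees $f_i=\E X_i$, the prices $p_i=\sigma_i$, or the contract~\eqref{eq:firstbest}. The searcher's optimal utility is then zero. She attains it by opening the boxes in decreasing order of $\sigma_i$ and keeping the first nonzero value, which generates total surplus $W(\bD)$.

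Now fix any tariff $T$ and any optimal policy for it. Revenue is total surplus minus the searcher's utility. By Lemma~\ref{lm:weitzman}, it falls short of $\OPT(\bD)$ by at least
\begin{equation}\label{eq:loss}
\E\bigl[\max_i\kappa_i-\kappa_a\bigr]+U(T,\bD).
\end{equation}
Write $Z_i(x)=x-y_i(x)$. Let $g_i$ be the searcher's index, taken as small as possible, and let $K_i(x)=\min\{Z_i(x),g_i\}$. For $i\le m$ these depend only on $T$ and $z_i$. Call box $i\le m$ \emph{dead} if $g_i<\max\{0,Z_i(0)\}$, and \emph{early} if $K_i(1/2)\ge\lambda/2$.

\emph{Every box $i\le m$ is dead or early for at least one sign.} Suppose it is not dead when $z_i=-$, and write $g^\pm$ for its two indices. For fees, $f_i\le s^-/2$, so
\[
g^+=\tfrac12-f_i/s^+\ge\lambda/(1+\lambda)\ge\lambda/2 .
\]
For prices and contracts, $g^-\ge Z_i(0)$ implies $g^\pm=Z_i(1/2)-c/s^\pm$. Since $g^-\ge0$,
\[
g^+\ge c\,(1/s^--1/s^+)\ge\lambda/2 .
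\]
In both cases $K_i(1/2)=g^+$ when $z_i=+$, so the box is then early.

\emph{Dead and early boxes cause loss.} Let $B$ be the number of boxes that are dead or early. We claim that~\eqref{eq:loss} is at least $\frac s{24}[B-1]_+$. If $K_n(1)\ge\lambda/2$, then $U\ge\lambda/4=sm/4$ and the claim holds. So assume $K_n(1)<\lambda/2$. For $b\in\{0,1\}$, let $F_{i,b}$ be the event that $X_n=b$ and that $i$ is the only nonzero box among $1,\dots,m$. These events are disjoint, and each has probability at least $\frac12s^-(1-ms^+)\ge s/4$.

If $i$ is early, then $a\ne n$ on $F_{i,1}$, and so $\max_j\kappa_j-\kappa_a\ge1/2$ there. On $F_{i,0}$ this difference is at least $1/6$ unless $i$ is kept. A dead box with $g_i<0$ is never kept. For the other dead boxes, fix the policy's internal randomness and consider its run when all values are zero. An opened box with $Z_i(0)>g_i$ must be kept, so this run opens at most one of them. The run on $F_{i,0}$ agrees with it until $i$ is opened. Thus at most one dead box $i$ is kept on its event $F_{i,0}$, and the claim follows.

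\emph{The principal cannot avoid such boxes.} For (a) and (b), let $\bD'$ give each box $i\le m$ success probability $s$, and let $D_n'=D_n$. Then $d_K(D_i,D_i')\le\lambda^2/m$ and $d_R(D_i,D_i')\le\sqrt{\lambda^3/m}$. Take $\lambda=\min\{1/4,\sqrt{m\epsilon}\}$ or $\lambda=\min\{1/4,(m\rho^2)^{1/3}\}$, respectively. The tariff is independent of the signs, so $B$ stochastically dominates $\mathrm{Bin}(m,1/2)$.

For (c), take $\lambda=\min\{1/4,(m/(16N))^{1/3}\}$. The KL divergence between the two laws of one sample of box $i\le m$ is at most $(2s\lambda)^2/(s^-(1-s^-))\le8s\lambda^2$. By Pinsker's inequality, the two laws of its $N$ samples are within total variation distance $1/2$. They can therefore be written as $\frac12Q+\frac12Q_\pm$ with a common distribution $Q$. Call box $i$ \emph{hidden} if its samples come from $Q$. Boxes are hidden independently with probability $1/2$. Given all samples, the set of hidden boxes, and the tariff, the signs of the hidden boxes are still independent and uniform. So $B$ stochastically dominates $B_0\sim\mathrm{Bin}(m,1/4)$.

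In all three settings,
\[
\E[B-1]_+\ge\E[B_0(B_0-1)]/m=(m-1)/16\ge m/32 .
\]
The expected loss is thus at least $\lambda/768$ on average over the signs, and hence for some choice of them.
\end{proof}

Finally, we show that the cube-root rate depends on being able to treat boxes differently. A \emph{linear contract} has $f_i=0$ and $y_i(x)=(1-\alpha)x$, with one share $\alpha\in[0,1]$ for all boxes. Although this class has a single parameter, its loss decays more slowly in $N$.

\begin{proposition}
Even with two boxes, every rule that chooses a linear contract from $N$ samples of each box has worst-case expected loss $\Omega(N^{-1/4})$ relative to the best linear contract.
\end{proposition}

\begin{proof}
Let $t=N^{-1/4}/16$. Box $1$ has value $1$ and cost $1/2$. Box $2$ has cost $1/4-2t-4t^2$. Its value is $1-8t$ with probability either $s^+=1/2$ or $s^-=1/2-8t^2/(1-8t)$, and is $0$ otherwise.

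Under $s^-$, the share $\alpha=1/2$ makes both indices zero and earns $1/2$. Every $\alpha\ge1/2+t$ therefore loses at least $t$.

Under $s^+$ and for $\alpha\ge1/2$, the index of box $2$ minus that of box $1$ is $8t(1/2+t-\alpha)$. So $\alpha=1/2+t$ earns $1/2-t$. For $\alpha\in[1/2,1/2+t)$, box $2$ is kept whenever it is nonzero, and the revenue is at most $1/2-2t$. For $\alpha<1/2$, box $1$ is never kept, and the revenue is at most $1/2-4t$. Every $\alpha<1/2+t$ therefore loses at least $t$.

Since $s^+-s^-\le16t^2=N^{-1/2}/16$, Pinsker's inequality puts the two laws of the samples within total variation distance $1/2$. The expected loss is thus at least $t/4$ on one of the two instances.
\end{proof}

\end{document}
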